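\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lap}{Lap}

\title{PairClip: Near-Optimal Differentially Private Convex Learning\\ Independent of the Size of the Common Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private training adds noise in proportion to the norm of per-sample gradients, although most of that norm may be shared by all records. Liu et al.\ call the shared part \emph{common knowledge} and propose to spend the privacy budget mainly on the remainder. We determine how far this idea can go for convex losses on a bounded domain in $\R^d$. We give an $(\eps,\delta)$-differentially private learner, PairClip, that needs only a bound $\tau$ on a centered moment of the gradient at each fixed model. Its sample size does not depend, even logarithmically, on a Lipschitz or smoothness constant. When per-sample gradients lie within $\tau$ of their mean, it reaches excess population risk $\alpha$ with probability $0.9$ from
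\[
\tilde O\Big(\frac{\tau^2R^2}{\alpha^2}+\frac{\tau\Gamma}{\alpha\eps}+\frac1\eps\Big)
\]
records. Here $R$ and $\Gamma$ are the diameter and Gaussian width of any convex body containing the $\alpha$-optimal models, and the learner does not know this body. For every convex body and $\delta\le\eps^2/d$, the first two terms are necessary up to logarithms, even if the body and the whole nonlinear part of the loss are public. Under a $k$-th moment bound with $k\ge2$, including bounded variance, our rate is minimax optimal on a ball up to logarithms. The results concern sample complexity; the last step of the learner is not claimed to be efficient.
\end{abstract}

\section{Introduction}
DP-SGD \cite{abadi} clips every per-sample gradient and adds noise proportional to the clipping bound. Liu et al.\ \cite{dpdr} observed that this looks wasteful. Gradients of different records often have a large component in common, and that component says nothing about any one record. Their method, DPDR, predicts the common component from the previous noisy gradient and spends most of the budget on what is left, the \emph{incremental information}. It improves accuracy in experiments, but its analysis retains clipping terms and does not say how much can be saved.

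Their proposal raises a basic question. If the shared part of the loss were public, it would need no protection, and its shape could be used to reduce the effect of noise. \emph{Can a learner do equally well when the shared part is arbitrary and is visible only through the private records?}

Existing theory does not answer this. The optimal rates for private convex learning are proportional to the Lipschitz constant \cite{bftt,fkt}, or to moments of the per-sample Lipschitz constant \cite{alt,lowypure,lowyuser}. Both are at least the size of the mean gradient. When $d$ exceeds $(n\eps)^2$ for $n$ records, these rates are no better than the trivial one, however similar the records are.

We show that for convex losses and bounded incremental information the answer is yes, in the minimax sense, up to logarithmic factors and an additive $\tilde O(1/\eps)$ records. Let $F$ be the population loss on a domain of diameter $D$. Suppose that the incremental information $\nabla\ell(w,x)-\nabla F(w)$ has $L^k$ norm at most $\tau$ at each fixed $w$. The case $k=2$ is the variance assumption of \cite{dpdr}. Throughout, $\tilde O$ hides powers of logarithms of $n$, $d$, $1/\delta$ and $\tau D/\alpha$, and of nothing else.

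We prove the following.
\begin{itemize}
\item For every $k\in[2,\infty]$, the size of the common gradient does not enter the sample complexity (Theorem \ref{th:main}). With $\mu=\sqrt{d\log(2/\delta)}/(n\eps)$, the excess risk is $\tilde O\big(\tau D(n^{-1/2}+\mu^{1-1/k}+\mu)\big)$ with probability $0.9$, once $n$ exceeds a threshold of order $\tilde O(1/\eps)$.
\item The shape of the common knowledge can be exploited without being known. In Theorem \ref{th:main}, $D$ and $D\sqrt d$ are replaced by the diameter and Gaussian width of the near-optimal set of $F$. For $k=\infty$, the learner needs no information about this set.
\item For $k=\infty$ and $\delta\le\eps^2/d$, the two main terms are optimal up to logarithms for \emph{every} convex body, even when the body and the nonlinear part of the loss are public. For finite $k$ they are optimal on a ball (Theorem \ref{th:lower}).
\item Methods built from noisy clipped sums with the standard calibration, including DPDR, need $\Omega(\sqrt d/\eps)$ records even when $\tau=0$. Without convexity, bounded variance gives no comparable guarantee on excess risk, even non-privately (Propositions \ref{pr:gauss} and \ref{pr:nonconvex}).
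\end{itemize}

\section{Related Work}
\textbf{Reusing earlier gradients.} DIFF2 \cite{diff2} perturbs differences of consecutive gradients, and DPDR \cite{dpdr} decomposes a gradient along the previous noisy one. Both build on a released estimate of the common gradient. PairClip clips without such an estimate.

\textbf{Private convex learning.} For $G$-Lipschitz losses the optimal excess risk is $GD(n^{-1/2}+\mu)$ \cite{bftt}. Our outer loop is the localization scheme of Feldman, Koren and Talwar \cite{fkt}. Wang et al.\ \cite{wang} and Kamath, Liu and Zhang \cite{klz} bound gradient moments at each fixed model, but assume smoothness and a bounded mean gradient. The closest rate to ours is due to Asi, Liu and Tian \cite{alt}, following \cite{lr}. Up to logarithms they obtain $D(G_2n^{-1/2}+G_k\mu^{1-1/k})$, where $G_k^k=\E\sup_w\|\nabla\ell(w,x)\|^k$. Recent extensions to pure and user-level privacy also use uncentered moments \cite{lowypure,lowyuser}. We center the moment and move the supremum outside the expectation. The resulting parameter is at most $2G_k$, and it can be smaller by an arbitrary factor.

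\textbf{Geometry.} Talwar, Thakurta and Zhang \cite{ttz} bound the risk for Lipschitz losses through the Gaussian width of a public constraint set. Asi, Levy and Duchi \cite{ald} adapt to the growth of a Lipschitz objective. Kattis and Nikolov \cite{kn} derive lower bounds from Gaussian width for query release.

\textbf{Concentrated data.} Private mean estimators can pay for the spread of the data instead of its norm \cite{coinpress,friendly}, and this is optimal \cite{ptu}. Asi and Liu \cite{asiliu} use concentrated gradients for user-level learning of Lipschitz losses. We borrow propose-test-release \cite{dworklei} and Huber aggregation \cite{huber}. The pairwise penalty comes from convex clustering \cite{hocking}, and a related penalty is used for Byzantine robustness \cite{rsa}. Our last step combines Gibbs sampling \cite{minami,gll} with correlated sampling and a private vote \cite{gkm}.

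\section{Preliminaries}
Datasets have $n$ records, and two are neighbors if they differ in one record. We take $0<\eps\le1$ and $0<\delta\le1/2$.

\begin{definition}[Differential Privacy]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(X)\in S]\le e^\eps\Pr[\mathcal A(X')\in S]+\delta$ for all neighbors $X,X'$ and all events $S$.
\end{definition}

We use post-processing, basic composition, and two standard mechanisms \cite{dr}. If a scalar changes by at most $\Delta$, noise $\Lap(\Delta/\eps)$ gives $(\eps,0)$-indistinguishability. If a vector changes by at most $\Delta$ in Euclidean norm and $\eps<1$, Gaussian noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\eps$ gives $(\eps,\delta)$-indistinguishability.

The domain $\W\subset\R^d$ is a convex body (compact and convex, with nonempty interior) of diameter at most $D$. Records are drawn independently from an unknown distribution. We write $F(w)=\E\,\ell(w,x)$ and $F^*=\min_\W F$.

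\begin{assumption}[Convexity]\label{as:convex}
For every record $x$, the loss $\ell(\cdot,x):\R^d\to\R$ is convex. For every $w$, $\ell(w,\cdot)$ is integrable.
\end{assumption}

\begin{definition}[Near-Optimal Set and Gaussian Width]
Let $K_\alpha=\{w\in\W:F(w)\le F^*+\alpha\}$. The Gaussian width of a set $K$ is $\Gamma(K)=\E\sup_{w\in K}\ip gw$, where $g\sim\mathcal N(0,I_d)$.
\end{definition}

\section{Proposed Methods}
\subsection{Why a Released Estimate Is Not Enough}
The natural approach is to release a noisy mean gradient, subtract it from later gradients, and clip the residuals at radius $C$. A release at that radius has error about $C\sqrt d/(n\eps)$. When $d\gg(n\eps)^2$, this error exceeds $C$, so the next residuals no longer fit inside the clipping ball. Proposition \ref{pr:gauss} shows that no choice of centers, projections or radii avoids the problem. The common gradient must be cancelled before anything is released.

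A second difficulty arises at the end of training. If the common loss can be arbitrarily steep, any fixed amount of noise added to the final model can cause arbitrarily large risk.

\subsection{Pairwise Clipping and Consensus}
\textbf{Pairwise clipping.} Given a batch $x_1,\dots,x_N$, a center $w$ and a weight $\lambda>0$, each record receives its own copy of the model. The copies $(v_1,\dots,v_N)\in\W^N$ minimize
\begin{equation}\label{eq:pair}
\sum_{i=1}^N\Big(\ell(v_i,x_i)+\frac\lambda2\|v_i-w\|^2\Big)+\frac CN\sum_{i<l}\|v_i-v_l\|.
\end{equation}
One copy can pull on another with a force of at most $C/N$, which bounds the influence of a record. To hold the copies together, the forces only have to balance \emph{differences} between gradients. The common gradient acts equally on all copies and is never clipped.

Put $r=C/\lambda$. We measure the disagreement between copies by
\[
Z=\frac1N\sum_{i=1}^N\sum_{l=1}^N\min\{1,\|v_i-v_l\|/r\}.
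\]
We aggregate them by a minimizer $\hat v$ of $\Psi(y)=\sum_i\mathrm{Hub}(y-v_i)$. Here $\mathrm{Hub}(y)$ equals $\|y\|^2/2$ for $\|y\|\le2r$ and $2r\|y\|-2r^2$ otherwise. Ties are broken by a fixed rule.

\textbf{Consensus.} In the last step, every record samples a model from its own Gibbs distribution, and all records use the same randomness. Take a unit-rate Poisson process of points $(u,h,t)\in\W\times[0,\infty)^2$. For a probability density $\pi$ on $\W$, let $\mathrm{Sample}(\pi)$ be the coordinate $u$ of the point with smallest $t$ among those with $h\le\pi(u)$. This point has law $\pi$. Two densities give the same point if the first point under $\max(\pi,\pi')$ lies under $\min(\pi,\pi')$. Hence
\begin{equation}\label{eq:corr}
\Pr[\mathrm{Sample}(\pi)\ne\mathrm{Sample}(\pi')]\le\textstyle\int|\pi-\pi'|.
\end{equation}
If most records return exactly the same model, it can be released without added noise.

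\begin{algorithm}[ht]
\caption{PairClip}\label{alg}
\begin{algorithmic}
\Require $n$ records, $\eps,\delta$, clipping bound $C>0$, variance bound $\tau_2^2>0$, resolution $\alpha_0>0$.
\State $J\gets27+\lceil\log_2(1+d\tau_2^2D^2/\alpha_0^2)\rceil$, \ $N\gets\lfloor n/(J+1)\rfloor$, \ $\lambda_j\gets2^{j-1}\alpha_0/(4D^2)$
\State $s\gets20C\sqrt{\log(2/\delta)}/(N\eps)$, \ $\beta\gets200d/\alpha_0$
\State Form $J+1$ disjoint batches of size $N$, and fix any $w_0\in\W$
\For{$j=1,\dots,J$} \Comment{Pairwise clipping}
\State Solve \eqref{eq:pair} on batch $j$ with center $w_{j-1}$ and weight $\lambda_j$; compute $Z_j$ and $\hat v_j$
\State \textbf{if} $Z_j+\Lap(12/\eps)>N/16$ \textbf{then return} $\bot$
\State $w_j\gets\hat v_j+(s/\lambda_j)g_j$, where $g_j\sim\mathcal N(0,I_d)$
\EndFor
\For{each record $x_i$ of batch $J+1$} \Comment{Consensus}
\State $W_i\gets\mathrm{Sample}(\pi_i)$, where $\pi_i(w)\propto\exp\big(-\beta\ell(w,x_i)-\frac{\beta\lambda_{J+1}}2\|w-w_J\|^2\big)$ on $\W$
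\EndFor
\State Let $\hat w$ be the most frequent value among the $W_i$, and let $M$ be its multiplicity
\State \textbf{if} $M+\Lap(1/\eps)\ge5N/8$ \textbf{then return} $\hat w$ \textbf{else return} $\bot$
\end{algorithmic}
\end{algorithm}

\textbf{Discussion.} The first $J$ steps solve only convex programs. The consensus step removes the last dependence on the steepness of the loss, and we do not claim that it can be implemented efficiently. The algorithm is given no Lipschitz constant, smoothness constant or curvature.

\section{Privacy Analysis}
Privacy holds for every dataset, whether or not its gradients are similar.

\begin{theorem}[Privacy Guarantee of Algorithm \ref{alg}]\label{th:priv}
If every loss $\ell(\cdot,x)$ is convex and $N\ge200\log(1/\delta)/\eps$, then Algorithm \ref{alg} is $(\eps,\delta)$-DP.
\end{theorem}

The key is a sensitivity bound in which gradient norms do not appear.

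\begin{lemma}[Sensitivity of the Copies]\label{le:delete}
Let $v$ minimize \eqref{eq:pair}. For a nonempty $S\subseteq[N]$, let $(u_i)_{i\in S}$ minimize the terms of \eqref{eq:pair} that involve only indices in $S$. Then
\[
\sum_{i\in S}\|v_i-u_i\|\le r\,(N-|S|).
\]
\end{lemma}

Replacing one record may move its own copy arbitrarily, but it moves all other copies by at most $2r$ in total. When the copies mostly agree, $\hat v$ then moves by at most $7r/N$. The proofs are in Appendix \ref{ap:priv}.

\section{Convergence Analysis}
A convex $F$ is differentiable almost everywhere. At each such point, $\ell(\cdot,x)$ is differentiable for almost every $x$, and $\nabla F=\E\nabla\ell$.

\begin{assumption}[Bounded Incremental Information]\label{as:moment}
Let $k\in[2,\infty]$ and $0<\tau_2\le\tau_k$. At every interior point $w$ of $\W$ where $F$ is differentiable, the random variable $\|\nabla\ell(w,x)-\nabla F(w)\|$ has $L^2$ norm at most $\tau_2$ and $L^k$ norm at most $\tau_k$.
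\end{assumption}

Adding the same convex function to every loss preserves this assumption.

\begin{theorem}[Convergence Without a Gradient Bound]\label{th:main}
There is an absolute constant $A$ with the following property. Under Assumptions \ref{as:convex} and \ref{as:moment}, let $\alpha\ge\alpha_0$, and let $R$ and $\Gamma$ be upper bounds on the diameter and Gaussian width of $K_\alpha$. Suppose that
\begin{align}
C&\ge A\,\tau_k\max\{1,J\tau_kR/\alpha\}^{1/(k-1)},\label{eq:C}\\
N&\ge A\bigg(\underbrace{\frac{J^2\tau_2^2R^2}{\alpha^2}}_{\text{sampling}}+\underbrace{\frac{JC\,\Gamma\sqrt{\log(2/\delta)}}{\alpha\eps}}_{\text{privacy noise}}+\underbrace{\frac{\log(J/\delta)}{\eps}}_{\text{agreement tests}}\bigg).\label{eq:N}
\end{align}
Then, with probability at least $0.9$, Algorithm \ref{alg} returns $\hat w\in\W$ with $F(\hat w)\le F^*+\alpha$.
\end{theorem}

The proof is in Appendix \ref{ap:conv}. For $k=\infty$, condition \eqref{eq:C} reads $C\ge A\tau_\infty$. One setting of the parameters therefore serves every $F$ and every $\alpha\ge\alpha_0$ allowed by \eqref{eq:N}.

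\begin{corollary}\label{co}
Let the two assumptions hold, and let $N\ge3A\log(J/\delta)/\eps$. Each bound below holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] Take $\alpha_0=\tau_2D/\sqrt n$ and $C=A\tau_k\max\{1,\mu^{-1/k}\}$. Then $J=O(\log(2nd))$ and
\[
F(\hat w)-F^*=O\big(J^{3/2}\tau_2D/\sqrt n+J^2\tau_kD\max\{\mu,\mu^{1-1/k}\}\big).
\]
\item[(b)] Let $k=\infty$ and $C=A\tau_\infty$. Suppose $F(w)-F^*\ge\frac12(w-w^*)^\top H(w-w^*)$ on $\W$, for an unknown $w^*$ and an unknown $H\succ0$. Then
\[
F(\hat w)-F^*\le\alpha_0+O\Big(\frac{J^3\tau_2^2\|H^{-1}\|}n+\frac{J^4\tau_\infty^2\operatorname{tr}(H^{-1})\log(2/\delta)}{n^2\eps^2}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use $R=D$ and $\Gamma=D\sqrt d$. With a large enough constant in the stated $\alpha$, we have $J\tau_kD/\alpha\le\mu^{-(1-1/k)}$, which gives \eqref{eq:C}. Condition \eqref{eq:N} follows by substitution. For (b), $K_\alpha$ lies in an ellipsoid, so we may use $R^2=8\alpha\|H^{-1}\|$ and $\Gamma^2=2\alpha\operatorname{tr}(H^{-1})$.
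\end{proof}

\section{Optimality Results}
We say that a learner \emph{solves} a problem if it returns a point of $K_\alpha$ with probability at least $0.9$. The proofs for this section are in Appendix \ref{ap:lower}.

\subsection{Comparison with Public Common Knowledge}
We now give the learner a body containing all near-optimal models, together with the entire loss except for a linear term.

\begin{theorem}[Lower Bound for Every Convex Body]\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $K\subset\R^d$ be a convex body of diameter $R$ and Gaussian width $\Gamma$. Let $\alpha,\tau>0$, $n\ge1$ and $\delta\le\eps^2/d$. There is a convex function $h$ for which the following statements hold for the domain $\W=K$ and the losses $\ell(w,x)=h(w)-\ip xw$.
\begin{enumerate}
\item[(a)] If an $(\eps,\delta)$-DP learner solves every problem with $\|x-\E x\|\le\tau$ almost surely, then
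\[
n\ge c\Big(\frac{\tau^2R^2}{\alpha^2}+\frac{\tau\Gamma}{\alpha\eps\log^4(ed)}\Big).
\]
\item[(b)] Let $K$ be a Euclidean ball, $2\le k<\infty$ and $\alpha\le c\tau R$. If an $(\eps,\delta)$-DP learner solves every problem with $\E\|x-\E x\|^k\le\tau^k$, then also $n\ge c\,(\tau R/\alpha)^{k/(k-1)}\sqrt d/\eps$.
\end{enumerate}
\end{theorem}

Take $\tau_2=\tau_k=\tau$. For $k=\infty$, part (a) matches the first two terms of Theorem \ref{th:main} up to logarithms, although PairClip needs to know neither $h$ nor the body. On a ball, parts (a) and (b) together match Corollary \ref{co}(a) up to logarithms for every $k$.

\subsection{Limits of Noisy Clipped Gradients}
\begin{proposition}\label{pr:gauss}
Let $\W$ be a ball of diameter $D$, let $\ell(w,x)=G\|w-x\|$, and let $\alpha<GD/4$. Suppose a learner $\mathcal A$ solves every problem in which all records equal a single point of $\W$, so that there is no incremental information.
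\begin{enumerate}
\item[(a)] If $\KL(\mathcal A(X)\|\mathcal A(X'))\le I$ for all datasets $X,X'$, then $I\ge0.9\,d\log\frac{GD}{4\alpha}-\log2$.
\item[(b)] If $\mathcal A$ is $(\eps,\delta)$-DP, then $e^{n\eps}\big((4\alpha/GD)^d+\delta/\eps\big)\ge0.9$.
\end{enumerate}
\end{proposition}

Part (b), with $G$ large, shows that an additive term of order $\log(\eps/\delta)/\eps$ is unavoidable.

Part (a) applies to any method that reads the data through $T$ sums of clipped vectors, with expected batch size $B\ge1$ and Gaussian noise multiplier $\sigma$. Its centers, projections and radii may be adaptive. The chain rule for relative entropy gives $I=O(TB^2/\sigma^2)$. The calibration in \cite{abadi,dpdr} is $\sigma^2=\Omega(B^2T\log(1/\delta)/(n\eps)^2)$, so $I=O(n^2\eps^2/\log(1/\delta))$. For $\alpha\le GD/16$, such methods therefore need
\[
n=\Omega\big(\sqrt{d\log(1/\delta)\log(GD/\alpha)}\,/\eps\big)
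\]
records even when all records are identical.

\subsection{Effect of Convexity}
\begin{proposition}\label{pr:nonconvex}
Let $G\ge2\tau>0$ and $2n\log_2(G/\tau)\le d-1$. For every learner, private or not, there is a non-convex $G$-Lipschitz problem on the unit ball with the following properties. The gradient variance is at most $\tau^2$ almost everywhere, and the excess risk is at least $G/8$ with probability at least $1/2$.
\end{proposition}

\section{Conclusion}
For convex losses, the intuition behind DPDR holds in a strong form. The size of the common gradient does not affect the number of records needed. With bounded incremental information, its shape can be exploited at nearly the minimax rate available when that shape is public. Three questions remain open: an efficient consensus step, optimality for every convex body when $k$ is finite, and the corresponding theory for stationary points of non-convex losses.

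\begin{thebibliography}{99}\small
\bibitem{abadi} M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
\bibitem{agm} S. Artstein-Avidan, A. Giannopoulos, V. Milman. \emph{Asymptotic Geometric Analysis, Part I}. AMS, 2015.
\bibitem{ald} H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS, 2021.
\bibitem{asiliu} H. Asi, D. Liu. User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. AISTATS, 2024.
\bibitem{alt} H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. NeurIPS, 2024.
\bibitem{bftt} R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
\bibitem{coinpress} S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: practical private mean and covariance estimation. NeurIPS, 2020.
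\bibitem{bl} S. Bobkov, M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
\bibitem{score} T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
\bibitem{cgs} L. Chen, L. Goldstein, Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{dkl} E. de Klerk, M. Laurent. Comparison of Lasserre's measure-based bounds for polynomial optimization to bounds obtained by simulated annealing. Math. Oper. Res., 2018.
\bibitem{dworklei} C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
\bibitem{dr} C. Dwork, A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{fkt} V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
\bibitem{gkm} B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS, 2021.
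\bibitem{gll} S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
\bibitem{hocking} T. Hocking, A. Joulin, F. Bach, J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. ICML, 2011.
\bibitem{klz} G. Kamath, X. Liu, H. Zhang. Improved rates for differentially private stochastic convex optimization with heavy-tailed data. ICML, 2022.
\bibitem{kn} A. Kattis, A. Nikolov. Lower bounds for differential privacy from Gaussian width. SoCG, 2017.
\bibitem{rsa} L. Li, W. Xu, T. Chen, G. Giannakis, Q. Ling. RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets. AAAI, 2019.
\bibitem{dpdr} Y. Liu, L. Xiong, Y. Liu, Y. Gu, R. Liu, H. Chen. DPDR: gradient decomposition and reconstruction for differentially private deep learning. arXiv:2406.02744.
\bibitem{lowypure} A. Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.
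\bibitem{lowyuser} A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.
\bibitem{lr} A. Lowy, M. Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. ALT, 2023.
\bibitem{mp} V. Milman, G. Pisier. Gaussian processes and mixed volumes. Ann. Probab., 1987. See also G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, 1989, Chapter 9.
\bibitem{minami} K. Minami, H. Arai, I. Sato, H. Nakagawa. Differential privacy without sensitivity. NeurIPS, 2016.
\bibitem{diff2} T. Murata, T. Suzuki. DIFF2: differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
\bibitem{ptu} N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT, 2024.
\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton, 1970.
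\bibitem{ttz} K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417.
\bibitem{friendly} E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML, 2022.
\bibitem{wang} D. Wang, H. Xiao, S. Devadas, J. Xu. On differentially private stochastic convex optimization with heavy-tailed data. ICML, 2020.
\bibitem{huber} P. Zhao et al. A Huber loss minimization approach to mean estimation under user-level differential privacy. NeurIPS, 2024.
\end{thebibliography}

\appendix
\section{Appendix}
Subgradients of functions on $\W$ or $\W^S$ are taken relative to that domain, so they include its normal cone.

\subsection{Proofs in Privacy Analysis}\label{ap:priv}

\begin{proof}[Proof of Lemma \ref{le:delete}]
Let $Q_S$ be the objective defining $u$. It is $\lambda$-strongly convex on $\W^S$. Freeze the copies outside $S$. Then $(v_i)_{i\in S}$ minimizes $Q_S$ plus a finite convex function whose subgradients have norm at most $C(N-|S|)/N$ in each block. So $Q_S$ has a subgradient at $(v_i)_{i\in S}$ of norm at most $\sqrt{|S|}\,C(N-|S|)/N$. Strong convexity gives
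\[
\Big(\sum_{i\in S}\|v_i-u_i\|^2\Big)^{1/2}\le\sqrt{|S|}\;r\,(N-|S|)/N.
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{le:huber}
If at least $7N/8$ of the copies lie within $3r/2$ of $y$, then for every $y'$,
\[
\|\nabla\Psi(y')-\nabla\Psi(y)\|\ge\tfrac{7N}8\min\{\|y'-y\|,r/2\}.
\]
\end{lemma}
\begin{proof}
On the ball of radius $r/2$ about $y$, at least $7N/8$ terms of $\Psi$ are quadratic with identity Hessian. The derivative of $\Psi$ along the ray from $y$ to $y'$ is nondecreasing, and inside this ball it grows at rate at least $7N/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:priv}]
A record belongs to at most one batch. Earlier steps do not use it, and later steps see it only through that batch's output. It suffices to prove that each step is $(\eps,\delta)$-DP for a fixed center.

\emph{A pairwise clipping step.} Suppose two batches differ in record $N$, and use primes for the second. Apply Lemma \ref{le:delete} to both with $S=[N-1]$. This gives $\sum_{i<N}\|v_i-v_i'\|\le2r$. Pairs containing the index $N$ change $Z$ by at most $2$, and the other pairs change it by at most $4$. So the noisy test is $(\eps/2,0)$-DP.

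If $Z$ and $Z'$ both exceed $N/8$, each run passes the test with probability at most $e^{-N\eps/192}\le\delta$. The outputs are then within $\delta$ in total variation.

Otherwise, say $Z\le N/8$. Some index $i$ has $\sum_l\min\{1,\|v_i-v_l\|/r\}\le N/8$. Hence at least $7N/8$ copies lie within $r$ of $v_i$, and $\|\nabla\Psi(v_i)\|\le Nr/4$. Lemma \ref{le:huber} gives $\|\hat v-v_i\|\le2r/7$, so these copies lie within $3r/2$ of $\hat v$.

The map $\nabla\mathrm{Hub}$ is $1$-Lipschitz and bounded by $2r$. Since $\nabla\Psi'(\hat v')=0$, we have $\|\nabla\Psi(\hat v')\|\le2r+4r$. As $N\ge14$, Lemma \ref{le:huber} at $y=\hat v$ gives $\|\hat v-\hat v'\|\le7r/N$. The noise scale $s/\lambda=20r\sqrt{\log(2/\delta)}/(N\eps)$ makes the noisy aggregates $(\eps/2,\delta)$-indistinguishable. Composing with the test gives $(\eps,\delta)$.

\emph{The consensus step.} Condition on the Poisson process. Changing one record changes at most one $W_i$, so $|M-M'|\le1$. If $M$ or $M'$ exceeds $N/2+1$, the two runs have the same most frequent value, and the output is a post-processing of an $(\eps,0)$-DP test. Otherwise each run passes the test with probability at most $e^{-\eps(N/8-1)}\le\delta$.
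\end{proof}

\subsection{Proofs in Convergence Analysis}\label{ap:conv}
We first extend Assumption \ref{as:moment} to boundary points and points of non-differentiability.

\begin{lemma}\label{le:select}
Let $b$ be a subgradient of $F$ at $p\in\W$. There is a random vector $\xi(x)$ with $\E\xi=0$, $\|\xi\|_{L^2}\le\tau_2$ and $\|\xi\|_{L^k}\le\tau_k$ such that $b+\xi(x)$ is almost surely a subgradient of $\ell(\cdot,x)$ at $p$.
\end{lemma}
\begin{proof}
The set $\Xi$ of random vectors with these three moment properties is convex, closed and bounded in $L^2$. It is therefore weakly sequentially compact. Call $(p,b)$ \emph{representable} if some $\xi\in\Xi$ satisfies
\[
\E\big[\mathbf 1_E\,(\ell(v,x)-\ell(p,x)-\ip{b+\xi(x)}{v-p})\big]\ge0
\]
for every event $E$ and every $v\in\W$. By considering a countable dense set of $v$, this is equivalent to the conclusion.

The representable pairs form a closed set. Indeed, we can pass to a weakly convergent subsequence of the $\xi$'s, and $\E[\mathbf 1_E\,\ell(\cdot,x)]$ is a finite convex function, hence continuous. For fixed $p$, the representable $b$ form a convex set that is stable under adding vectors of the normal cone. By Assumption \ref{as:moment}, $(w,\nabla F(w))$ is representable at every interior point of differentiability.

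By \cite[Theorem 25.6]{rock}, every subgradient at $p$ is a normal vector plus an element of the closed convex hull of the limits of such gradients as $w\to p$. So it is representable.
\end{proof}

\begin{lemma}[One Step]\label{le:step}
Fix a center $w$ and a weight $\lambda$, and let $p$ minimize $F+\frac\lambda2\|\cdot-w\|^2$ on $\W$. Let $C\ge1536\,\tau_k$. There is a function $Y\ge0$ of the batch such that
\[
\E Y\le\tau_2/\sqrt N+5\tau_k(4\tau_k/C)^{k-1},\qquad\Pr[Y>C/128]\le e^{-c_0N},
\]
where $c_0>0$ is absolute. Whenever $Y\le C/128$, we have $Z\le N/32$ and $\|\hat v-p\|\le4Y/\lambda$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{le:select} with $b=\lambda(w-p)$. The vectors $\xi_i=\xi(x_i)$ are independent and centered, and $\xi_i$ is a subgradient at $p$ of $\ell(\cdot,x_i)+\frac\lambda2\|\cdot-w\|^2$. Define
\[
S=\{i:\|\xi_i\|\le C/4\},\qquad Y=\frac1N\Big(\Big\|\sum_{i\in S}\xi_i\Big\|+C(N-|S|)\Big).
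\]
Then $NY\le\|\sum_i\xi_i\|+5\sum_{i\notin S}\|\xi_i\|$, which gives the bound on $\E Y$. In particular $\E Y\le6\tau_k\le C/256$. One record changes $Y$ by at most $5C/(4N)$, so McDiarmid's inequality gives the tail bound.

Suppose $Y\le C/128$. Then $|S|\ge N/2$. For $i,l\in S$, the vectors $(\xi_l-\xi_i)/|S|$ are antisymmetric in $(i,l)$ and have norm at most $C/N$. They are therefore subgradients of the pairwise penalties at $(p,\dots,p)$. So the objective $Q_S$ from the proof of Lemma \ref{le:delete} has a subgradient at $(p,\dots,p)$ whose $i$-th block is
\[
\xi_i+\sum_{l\in S}\frac{\xi_l-\xi_i}{|S|}=\frac1{|S|}\sum_{l\in S}\xi_l.
\]
Strong convexity and Cauchy--Schwarz give $\sum_{i\in S}\|u_i-p\|\le\|\sum_{l\in S}\xi_l\|/\lambda$. Together with Lemma \ref{le:delete}, this yields $\sum_{i\in S}\|v_i-p\|\le NY/\lambda$. Since $N-|S|\le NY/C$, we obtain
\[
\sum_{i=1}^N\min\{1,\|v_i-p\|/r\}\le\frac{2NY}C\le\frac N{64},\qquad\|\nabla\Psi(p)\|\le\frac{3NY}\lambda\le\frac{3Nr}{128}.
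\]
By the triangle inequality, the first bound gives $Z\le N/32$. It also shows that at least $7N/8$ copies lie within $r$ of $p$. Lemma \ref{le:huber} and the second bound now give $\|\hat v-p\|\le24Y/(7\lambda)$.
\end{proof}

The next lemma shows that an error in the center matters only through its action on $K_\alpha$. This is why Gaussian width replaces dimension.

\begin{lemma}[Changing the Center]\label{le:center}
Let $p,w'\in\W$, $z\in\R^d$ and $\gamma\ge0$. Put $\Phi=F+\frac\lambda2\|\cdot-p-z/\lambda\|^2$, and let $\eta\ge\sup_{v,v'\in K_\alpha}\ip z{v-v'}$. If $\Phi(w')\le\Phi(p)+\gamma$ and $F(p)+\eta+\gamma<F^*+\alpha$, then $F(w')\le F(p)+\eta+\gamma$.
\end{lemma}
\begin{proof}
By convexity, every $v$ on the segment from $p$ to $w'$ has $\Phi(v)\le\Phi(p)+\gamma$. Expanding the square gives $F(v)\le F(p)+\ip z{v-p}+\gamma$. Since $p\in K_\alpha$, each such $v$ that lies in $K_\alpha$ has $F(v)\le F(p)+\eta+\gamma<F^*+\alpha$. So $F$ never equals $F^*+\alpha$ on the segment. By continuity the whole segment lies in $K_\alpha$, and we may take $v=w'$.
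\end{proof}

For the last step we use two facts about a density $\pi\propto e^{-V}$ on a convex body.
\begin{itemize}
\item If $V$ is convex, then $\E_\pi V\le\min V+d$ \cite{dkl}.
\item If $V$ is $\kappa$-strongly convex and $\log(q/\pi)$ is Lipschitz for a density $q$, then $\KL(q\|\pi)\le\frac1{2\kappa}\E_q\|\nabla\log(q/\pi)\|^2$. This is the log-Sobolev inequality \cite{bl}.
\end{itemize}

\begin{lemma}[Consensus]\label{le:gibbs}
Fix $w_J$, and let $\Phi=F+\frac{\lambda_{J+1}}2\|\cdot-w_J\|^2$. With probability at least $0.98-e^{-N\eps/8}$, the consensus step returns $\hat w$ with $\Phi(\hat w)\le\min_\W\Phi+\alpha_0/2$.
\end{lemma}
\begin{proof}
Let $\pi\propto e^{-\beta\Phi}$ on $\W$, and let $W=\mathrm{Sample}(\pi)$. By the first fact and Markov's inequality, $\Phi(W)\le\min_\W\Phi+\alpha_0/2$ with probability at least $0.99$.

Apply the log-Sobolev inequality of $\pi_i$ to $q=\pi$. Finite convex functions are Lipschitz on $\W$, so this is allowed. In this direction the gradients are averaged under $\pi$, which does not depend on $x_i$. Fubini's theorem and the variance bound at fixed points give
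\[
\E_{x_i}\KL(\pi\|\pi_i)\le\frac{\beta}{2\lambda_{J+1}}\,\E_{w\sim\pi}\E_{x_i}\|\nabla\ell(w,x_i)-\nabla F(w)\|^2\le\frac{\beta\tau_2^2}{2\lambda_{J+1}}.
\]
By \eqref{eq:corr} and the inequalities of Pinsker and Jensen, $\Pr[W_i\ne W]\le\tau_2\sqrt{\beta/\lambda_{J+1}}$. The choice of $J$ makes this at most $\sqrt{800/2^{27}}<1/400$. So, with probability at least $0.99$, at least $3N/4$ of the $W_i$ equal $W$. In that case $\hat w=W$, and the test fails with probability at most $e^{-N\eps/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We analyze the run that continues even if one of the first $J$ tests fails. It agrees with the real run when none fails. Let $p_j$ minimize $F+\frac{\lambda_j}2\|\cdot-w_{j-1}\|^2$ on $\W$. Batch $j$ is independent of $w_{j-1}$, so Lemma \ref{le:step} applies conditionally and provides a variable $Y_j$.

By the last term of \eqref{eq:N}, for large $A$, with probability at least
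\[
1-J(e^{-c_0N}+e^{-N\eps/384})\ge0.98
\]
we have $Y_j\le C/128$ for all $j\le J$ and all $J$ tests pass. Define
\[
z_j=\lambda_{j+1}(w_j-p_j)=2\lambda_j(\hat v_j-p_j)+2sg_j,\qquad\eta_j=8RY_j+2s\sup_{v,v'\in K_\alpha}\ip{g_j}{v-v'}.
\]
On the event above, $\sup_{v,v'\in K_\al}\ip{z_j}{v-v'}\le\eta_j$, where $K_\al$ denotes $K_\alpha$.

Condition \eqref{eq:C} gives $5\tau_k(4\tau_k/C)^{k-1}\le20\alpha/(AJR)$. With \eqref{eq:N}, it follows that
\[
\E\sum_{j=1}^J\eta_j\le\frac{8JR\tau_2}{\sqrt N}+\frac{160\alpha}A+4Js\Gamma\le\Big(\frac8{\sqrt A}+\frac{240}A\Big)\alpha\le\frac\alpha{400}
\]
for large $A$. Thus $\sum_j\eta_j\le\alpha/8$ with probability at least $0.98$.

Assume both events hold. Comparing $p_1$ with a minimizer of $F$ gives $F(p_1)\le F^*+\lambda_1D^2/2\le F^*+\alpha/8$. Applying Lemma \ref{le:center} inductively with $\gamma=0$ gives $F(p_{j+1})\le F(p_j)+\eta_j$ for $j<J$. Hence $F(p_J)+\eta_J\le F^*+\alpha/4$.

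Lemma \ref{le:gibbs} succeeds with probability at least $0.97$. When it does, Lemma \ref{le:center} with $p=p_J$ and $\gamma=\alpha/2$ gives $F(\hat w)\le F^*+3\alpha/4$. The total failure probability is at most $0.07$.
\end{proof}

\subsection{Proofs of Optimality Results}\label{ap:lower}
For a body $T$ in an $m$-dimensional subspace, write $\vrad(T)=(\vol T/\vol B_2^m)^{1/m}$, where $B_2^m$ is the unit ball. The constants $c_1,c_2,\dots$ are positive and absolute. We use four facts from convex geometry; see \cite{agm} for the last three.
\begin{itemize}
\item Milman--Pisier \cite{mp}: a symmetric convex body $L\subset\R^d$ satisfies
\[
\Gamma(L)\le c_1\sum_{m=1}^d\frac{1+\log m}{\sqrt m}\max_P\vrad(PL),
\]
where $P$ ranges over orthogonal projections of rank $m$.
\item Rogers--Shephard: $\vrad(T-T)\le4\vrad(T)$ for a convex body $T$.
\item Sudakov: $T$ can be covered by at most $\exp(c_2^2\Gamma(T)^2/\rho^2)$ balls of radius $\rho$.
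\item Santal\'o: $\vrad(T)\vrad(T^\circ)\le1$ for a symmetric convex body $T$ with polar $T^\circ$.
\end{itemize}

\begin{lemma}\label{le:geom}
Let $K$ be a convex body of Gaussian width $\Gamma$. There are an orthogonal projection $P$ of some rank $m$, a point $z_0\in PK$, and a symmetric convex body $T_0\subseteq PK-z_0$ with the following properties. The body $T_0$ lies in the ball of radius $\rho=c_2\Gamma/\sqrt m$ about the origin, and
\[
u:=\sqrt m\,\vrad(T_0)/20\ge c_3\Gamma/\log^2(ed).
\]
Moreover, every symmetric convex body $T_0\subset\R^m$, with $u$ defined in this way, satisfies $\Pr[\sup_{z\in T_0}\ip gz\le u]\le0.1$.
\end{lemma}
\begin{proof}
Apply the Milman--Pisier theorem to $K-K$, and then the Rogers--Shephard inequality. This gives $m$ and $P$ with $\sqrt m\,\vrad(PK)\ge c_4\Gamma/\log^2(ed)$.

Since $\Gamma(PK)\le\Gamma$, at most $e^m$ balls of radius $\rho$ cover $PK$. Its intersection $T$ with one of them has volume at least $e^{-m}\vol(PK)$. By Fubini's theorem,
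\[
\int_T\vol(T\cap(2z-T))\,dz=2^{-m}(\vol T)^2.
\]
So for some $z_0\in T$, the body $T_0=(T-z_0)\cap(z_0-T)$ has $\vrad(T_0)\ge\vrad(PK)/(2e)$. It is symmetric and has diameter at most $2\rho$, so it lies in the required ball.

For the last claim, use Santal\'o's inequality and $\vol B_2^m\le(2\pi e/m)^{m/2}$:
\[
\Pr[g\in uT_0^\circ]\le(2\pi)^{-m/2}u^m\vol(T_0^\circ)\le(\sqrt e/20)^m\le0.1.\qedhere
\]
\end{proof}

The next lemma combines a score attack \cite{score} with Stein's method.

\begin{lemma}\label{le:score}
Let $\theta\sim\mathcal N(0,\nu^2I_m)$ and $x_i=\theta+\xi_i$ for $i\le n$. Let all coordinates of the $\xi_i$ be independent, with density $f(y)=a^{-1}\cos^2(\pi y/2a)$ on $[-a,a]$, where $a=\tau/\sqrt m$. Suppose an $(\eps,\delta)$-DP algorithm with $\delta\le\eps^2/m$ outputs a unit vector $\phi$. Then for every $\kappa>0$,
\[
\Pr[\ip\theta\phi>\kappa]\le\frac12+\frac{8\pi\nu^2n\eps\sqrt m}{\tau\kappa}.
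\]
\end{lemma}
\begin{proof}
Put $U=\ip\theta\phi/\nu$, $t=\kappa/\nu$ and $\psi(y)=\min\{y_+,t\}$. The standard Gaussian mean $\bar\psi$ of $\psi$ is at most $t/2$. Since $\psi$ is $1$-Lipschitz, Stein's equation $y\chi(y)-\chi'(y)=\psi(y)-\bar\psi$ has a solution with $|\chi|\le2$ and bounded continuous derivative \cite[Lemma 2.4]{cgs}.

Let $S_i$ be the vector obtained by applying $-f'/f$ to each coordinate of $\xi_i$. It has mean zero and covariance $(\pi/a)^2I_m$. The joint density of $(\theta,x_1,\dots,x_n)$ is continuously differentiable in $\theta$, with logarithmic gradient $-\theta/\nu^2+\sum_iS_i$. Integrate by parts in $\theta$ against the vector field $\nu\chi(U)\phi$, keeping the records and the algorithm's coins fixed. This gives
\[
\E[\psi(U)]-\bar\psi=\E[U\chi(U)-\chi'(U)]=\nu\sum_i\E V_i,\qquad V_i=\chi(U)\ip\phi{S_i}.
\]

Define $V_i'$ like $V_i$, with the same $S_i$, but compute $\phi$ after replacing $x_i$ by an independent copy given $\theta$. Then $\E V_i'=0$ and $\E|V_i'|\le2\pi/a$. Both $V_i$ and $V_i'$ have $L^2$ norm at most $2\pi\sqrt m/a$.

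By privacy, the law of either variable is at most $e^\eps$ times the law of the other, after removing mass at most $\delta$. Apply this to the positive and negative parts, and bound the removed mass by Cauchy--Schwarz:
\[
\E V_i\le\E V_i'+2\eps\,\E|V_i'|+\sqrt\delta\,(\|V_i\|_{L^2}+\|V_i'\|_{L^2})\le8\pi\eps/a.
\]
The claim follows from $\Pr[U>t]\le\E[\psi(U)]/t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We prove each term separately. The function $h$ is then chosen for the largest applicable term.

\emph{The sampling term.} Take $h=0$ and $\gamma=6\alpha/(\tau R)$. If $\gamma>1/2$, the bound follows from $n\ge1$. Otherwise let $e_1$ be the direction of a diameter of $K$. Consider the two distributions on $\{\pm\tau e_1/2\}$ with means $\pm\gamma\tau e_1/2$. The two excess risks of any model sum to $\gamma\tau R/2=3\alpha$. A learner solving both problems therefore distinguishes the $n$-fold products with advantage at least $0.8$. Their relative entropy is at most $3n\gamma^2$, so Pinsker's inequality gives $n\ge0.4/\gamma^2$.

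\emph{The privacy term in (a).} Use the objects of Lemma \ref{le:geom}. Set
\[
\kappa=\alpha/\rho,\qquad\nu=3\alpha/u,\qquad h(w)=\kappa\|Pw-z_0\|.
\]
Draw $\theta$ and the records in the range of $P$ as in Lemma \ref{le:score}. Given $\theta$, the records have mean $\theta$ and lie within $\tau$ of it. Up to an additive constant, the population loss is
\[
F_\theta(w)=\kappa\|Pw-z_0\|-\ip\theta{Pw-z_0}.
\]
With probability at least $0.9$, we have $\min_KF_\theta\le\kappa\rho-\nu u=-2\alpha$.

Let $\phi$ be the direction of $P\hat w-z_0$, or a fixed unit vector if this is undefined. If $\ip\theta\phi\le\kappa$, then $F_\theta(\hat w)\ge0$. So the learner's probability of success, averaged over $\theta$, is at most
\begin{equation}\label{eq:succ}
0.6+\frac{8\pi\nu^2n\eps\sqrt m}{\tau\kappa}.
\end{equation}
By Lemma \ref{le:geom}, the second term is at most $c_5\,n\eps\alpha\log^4(ed)/(\tau\Gamma)$. It must be at least $0.3$, which proves (a).

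\emph{Part (b).} Take $P=I$ and $m=d$. Let $z_0$ be the center of the ball, $T_0=K-z_0$ and $\rho=R/2$, so that $u=\rho\sqrt d/20$. Define $\kappa$, $\nu$ and $h$ as above. Generate $\theta+\xi_i$ as in Lemma \ref{le:score}, with $\tau$ replaced by $\tau'=4\nu\sqrt d=480\alpha/R$.

Put $q=(4\tau'/\tau)^{k/(k-1)}$, which is at most $1$ for small $c$. Independently for each $i$, let $x_i=(\theta+\xi_i)/q$ with probability $q$, and $x_i=0$ otherwise. The mean is still $\theta$. With probability at least $15/16$ we have $\|\theta\|\le\tau'$, and then the centered $L^k$ norm is at most $4\tau'q^{1/k-1}=\tau$. So the learner succeeds with average probability at least $0.84$.

Condition on the set of retained indices, apply Lemma \ref{le:score}, and average. This gives \eqref{eq:succ} with $qn$ and $\tau'$ in place of $n$ and $\tau$. Hence $0.84\le0.6+120\pi qn\eps/\sqrt d$, which proves (b).
\end{proof}

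\begin{proof}[Proof of Proposition \ref{pr:gauss}]
By a volume comparison, $\W$ contains $L\ge(GD/4\alpha)^d$ points at pairwise distance greater than $2\alpha/G$. The corresponding problems have disjoint sets $K_\alpha$. The mutual information between a uniformly chosen problem and the output is at most $I$, so Fano's inequality gives (a).

For (b), fix any dataset. The output on it falls in one of these sets with probability at most $1/L$. Group privacy over $n$ replacements gives $0.9\le e^{n\eps}(1/L+\delta/\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:nonconvex}]
Choose $L\ge2^d$ points $y_l$ of the unit ball at pairwise distance at least $1/2$, and let $b_l(w)=(1/4-\|w-y_l\|)_+$. A record is a set $x\subseteq[L]$, with loss $-G\sum_{l\in x}b_l(w)$. Draw $l^*$ uniformly. Each record contains $l^*$, and contains every other index independently with probability $q=\tau^2/G^2\le1/4$.

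The bumps do not overlap, so the loss is $G$-Lipschitz and the gradient variance is at most $G^2q=\tau^2$. Every model with $b_{l^*}(w)=0$ has excess risk at least $G(1-q)/4\ge G/8$.

Given the data, $l^*$ is uniform on the intersection of the $n$ records. This intersection has size $1+\mathrm{Bin}(L-1,q^n)$. So any learner finds the right bump with probability at most
\[
\E\frac1{1+\mathrm{Bin}(L-1,q^n)}\le\frac1{Lq^n}\le\frac12.\qedhere
\]
\end{proof}

\end{document}
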